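# Nonsmooth rank-one matrix factorization is hard for rank-three data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one symmetric matrix factorization in the entrywise $\ell_1$-norm can have exponentially many spurious local minima, and is strongly NP-hard, for positive semidefinite data of rank three arbitrarily close to the all-ones matrix. For positive semidefinite $n\times n$ data of rank two, it is solvable in polynomial time, and it has at most $2n$ local minima if the entries are positive. The rectangular problem is also NP-hard at rank three and polynomial at rank two.

## 1 Introduction

This note is devoted to the following theorem.

**Theorem 1.** *For a symmetric matrix $M\in\mathbb R^{n\times n}$, define*
$$f_M(x):=\frac12\sum_{i,j=1}^n|x_ix_j-M_{ij}|,\qquad x\in\mathbb R^n .$$
*Fix $\epsilon>0$, and let $\mathcal M_\epsilon$ be the set of rational positive semidefinite matrices of rank three with all entries in $[1-\epsilon,1+\epsilon]$.*

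*(i) For every $k\geqslant1$, there is $M\in\mathcal M_\epsilon$ of order $n=16k+2$ such that $f_M$ has at least $2^{k+1}$ spurious strict local minima.*

*(ii) Given $M\in\mathcal M_\epsilon$ and $\gamma\in\mathbb Q$, it is strongly NP-hard to decide whether $\min f_M\leqslant\gamma$.*

We call a point spurious when it does not minimize the function globally. Josz and Lai [7] proved that $f_M$ has no spurious second-order stationary points when $M=uu^T$; see also Guan and So [5]. Spurious strict local minima had been excluded earlier in [8]. Theorem 1 shows that these results fail badly in every neighborhood of the all-ones matrix, in sufficiently large dimension, once the data is allowed to have rank three. The next two theorems show that rank three is the threshold.

**Theorem 2.** *Let $M\in\mathbb R^{n\times n}$ be symmetric, with positive entries and rank at most two.*

*(i) If $M$ has one positive eigenvalue, then $f_M$ has no spurious second-order stationary points.*

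*(ii) If $M$ has two positive eigenvalues, then every second-order stationary point of $f_M$ is one of the vectors $\pm Me_p/\sqrt{M_{pp}}$, $p=1,\dots,n$. For every $n\geqslant2$, there is such a matrix for which these are $2n$ distinct strict local minima.*

**Theorem 3.** *For a rational matrix $M$, not necessarily square, let $F_M(x,y):=\sum_{i,j}|x_iy_j-M_{ij}|$. Fix $\epsilon>0$.*

*(i) Given $M$ of rank three with all entries in $[1-\epsilon,1+\epsilon]$ and $\gamma\in\mathbb Q$, it is NP-hard to decide whether $\inf F_M\leqslant\gamma$.*

*(ii) If $M$ has rank two, then $F_M$ can be minimized in polynomial time. If $M$ is also positive semidefinite, then some $Me_p/\sqrt{M_{pp}}$ with $M_{pp}>0$ is a global minimum of $f_M$.*

Spurious local minima were known to arise from small linear perturbations of $f_{uu^T}$ [5], and from sampling in robust phase retrieval [15]. Here only the data matrix is perturbed. Gillis and Vavasis [4] proved that minimizing $F_M$ is NP-hard, using sign matrices whose rank grows with the instance. We know of no earlier hardness result for data of bounded rank, for either $f_M$ or $F_M$. On the positive side, best $\ell_1$ approximations of totally positive kernels and matrices are known to interpolate rows and columns [11, 12]. Theorem 2 differs in that it locates all second-order stationary points. Theorem 3(ii) follows from a classical antipodal argument in the style of [6, 11]. We include it to establish the threshold, and claim no novelty for it.

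Our lower bounds concern exact or high-accuracy minimization, and the spurious minima we construct are nearly optimal. For $F_M$, a small gap is unavoidable because there is a polynomial-time approximation scheme [1]. Theorem 3(i) asserts ordinary rather than strong NP-hardness, and we do not count local minima for rank-two data with nonpositive entries.

## 2 Proof of Theorem 1

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ for the entrywise $\ell_1$-norm, and $\langle\cdot,\cdot\rangle$ for the sum of entrywise products. The map $\mathrm{sign}$ acts entrywise and takes the value $[-1,1]$ at zero.

Near the all-ones matrix, minimizing $f_M$ is a linear program to first order. To second order, it amounts to minimizing the quadratic form of a dual solution $\Lambda$ over the optimal face of that program. We design the data so that this face is a packing polytope and the form is indefinite.

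Let $V:=\{1,\dots,m\}$ with $m\geqslant 2$, and let $s_i\in\mathbb Q^2$, $i\in V$, be points called *sites*. Given $L>0$ and $\lambda\in\{1,2\}$, set $n:=8m+\lambda$. Split the remaining indices, called *anchors*, into sets $A,B,C$ with
$$|A|=3m+\lambda,\qquad |B|=|C|=2m,\qquad n\in A.$$
Set $s_a:=(0,0)$, $(L,0)$, $(0,L)$ for $a\in A$, $B$, $C$ respectively, and let $S\in\mathbb R^{n\times2}$ have rows $s_1,\dots,s_n$. Let $q_i:=\|s_i\|^2$ for a site and $q_a:=0$ for an anchor, and put
$$D_{ij}:=q_i+q_j-2\langle s_i,s_j\rangle .$$
The following table evaluates $D$ and defines a symmetric matrix $\Lambda$.
$$
\begin{array}{l|c|c}
(i,j)&D_{ij}&\Lambda_{ij}\\ \hline
V\times V,\ i\neq j&\|s_i-s_j\|^2&1\\
V\times V,\ i=j&0&1-\lambda\\
V\times A&\|s_i\|^2&1\\
V\times B&\|s_i\|^2-2Ls_{i1}&-1\\
V\times C&\|s_i\|^2-2Ls_{i2}&-1\\
B\times B,\ C\times C&-2L^2&-1\\
B\times C&0&1-\lambda/(6m)\\
A\times(B\cup C)&0&1/3\\
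A\times A&0&-7m/(9m+3\lambda)
\end{array}
$$
All entries of $\Lambda$ lie in $[-1,1]$. Its row sums in $V$, in $A$, and in $B\cup C$ are respectively
$$(m-\lambda)+(3m+\lambda)-4m,\qquad m-\tfrac{7m}3+\tfrac{4m}3,\qquad -m+\left(m+\tfrac\lambda3\right)-2m+\left(2m-\tfrac\lambda3\right).$$
Hence $\Lambda\mathbf 1=0$. For a matrix $\rho$, define
$$P:=\sum_{i,j}\big(|\rho_{ij}|-\Lambda_{ij}\rho_{ij}\big).$$
Every summand is nonnegative. Thus $P=0$ if and only if $\Lambda\in\mathrm{sign}(\rho)$, and for all $i,j$,
$$(1-|\Lambda_{ij}|)\,|\rho_{ij}|\leqslant P,\qquad -\Lambda_{ij}\rho_{ij}\leqslant P. \tag{1}$$

In the rest of this section, $\lambda=2$ and $L=5R$ for an integer $R\geqslant1$. We also assume:

**(S)** The sites lie in $[R,2R]^2$, and the distance from each site to the nearest other site equals $1$.

Then $D\geqslant2$ on $V\times A$ and $D\leqslant-2$ on $V\times(B\cup C)$. Given rationals $\tau\in[0,m]$ and $t>0$, the data matrix is
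$$M:=(\mathbf 1+tg)(\mathbf 1+tg)^T+2tSS^T,\qquad g:=(\tau-1)e_n-q. \tag{2}$$
It is positive semidefinite. It has rank three because the matrix $(\mathbf 1+tg,\,S)$ has rows $(1,0,0)$, $(1,L,0)$ and $(1,0,L)$.

Let $N:=n+R$. The notation $O(\cdot)$ hides a factor bounded by a fixed polynomial in $N$. We say that $t$ is *small* if $t\leqslant\min\{\epsilon,1\}N^{-\nu}$, where $\nu$ is a sufficiently large absolute constant. Since $M_{ij}=1+O(t)$, we have $M\in\mathcal M_\epsilon$ for small $t$.

Change variables from $x$ to $z$ by $x=\mathbf 1+th$ and $h=(\tau-1)e_n-z$. Since $h-g=q-z$,
$$x_ix_j-M_{ij}=t\rho_{ij},\qquad \rho_{ij}:=D_{ij}-z_i-z_j+t(h_ih_j-g_ig_j). \tag{3}$$
From $\Lambda\mathbf 1=0$ we get $|\rho|_1=P+\langle\Lambda,D\rangle+t(h^T\Lambda h-g^T\Lambda g)$. This yields the exact formula
$$f_M(x)=\kappa+\frac{t^2}2\left(Q(z)+\frac Pt\right), \tag{4}$$
where
$$Q(z):=z^T\Lambda z-2(\tau-1)e_n^T\Lambda z+\tau^2,\qquad \kappa:=\frac t2\langle\Lambda,D\rangle+\frac{t^2}2\left((\tau-1)^2\Lambda_{nn}-g^T\Lambda g-\tau^2\right).$$
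If $z$ vanishes on the anchors, then $\rho=D$ on pairs of anchors, so these pairs contribute nothing to $P$. In that case,
$$Q(z)=\Big(\sum_{i\in V}z_i-\tau\Big)^2+2\sum_{i\in V}z_i(1-z_i). \tag{5}$$
Let $K$ be the set of $z\geqslant0$ that vanish on the anchors and satisfy $z_i+z_j\leqslant\|s_i-s_j\|^2$ for all distinct $i,j\in V$. By (S), $K\subset[0,1]^n$. The theorem rests on three lemmas.

**Lemma 1.** *For small $t$, we have $\min f_M=\kappa+\frac{t^2}2\left(\min_KQ+O(t)\right)$.*

*Proof.* We begin with the upper bound. Let $\Gamma=O(1)$ bound $|h_ih_j-g_ig_j|$ for all $i,j$ and all $z\in[0,1]^n$. Put $\theta:=2\Gamma t\leqslant1$. Given $r\in K$, set $z_i:=(1-\theta)r_i+\theta/4$ on the sites and $z_a:=0$ on the anchors. For distinct sites $i,j$,
$$D_{ii}-2z_i\leqslant-\theta/2,\qquad D_{ij}-z_i-z_j\geqslant\theta\,(D_{ij}-1/2)\geqslant\theta/2 .$$
By (3), $\rho_{ii}\leqslant0\leqslant\rho_{ij}$. For a site $i$ and an anchor $a$, the entry $\rho_{ia}$ has the sign of $D_{ia}$, because $|D_{ia}|\geqslant2$, $z_i\in[0,1]$ and $\Gamma t\leqslant1/2$. Thus $P=0$. As $Q(z)=Q(r)+O(t)$, the upper bound follows from (4).

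For the lower bound, let $x$ minimize the coercive function $f_M$. Since $f_M(x)\leqslant f_M(\mathbf 1)=O(t)$, we have $x_ix_j=1+O(t)$ for all $i,j$. After possibly replacing $x$ by $-x$, it follows that $x=\mathbf 1+O(t)$. Therefore $z=O(1)$ and
$$\rho_{ij}=D_{ij}-z_i-z_j+O(t).$$
Apply the first inequality in (1) to the diagonal of $A\times A$, and then to $A\times(B\cup C)$; on these entries $|\Lambda_{ij}|\leqslant7/9$. Apply the second inequality to $V\times V$. We obtain $\delta=O(P+t)$ such that
$$|z_a|\leqslant\delta,\qquad z_i\geqslant-\delta,\qquad z_i+z_j\leqslant D_{ij}+\delta$$
for all anchors $a$ and distinct sites $i,j$.

Set $r_i:=\max\{z_i-2\delta,0\}$ on the sites and $r_a:=0$ on the anchors. If $r_i,r_j>0$, then $r_i+r_j\leqslant D_{ij}-3\delta$. If $r_i>0=r_j$, then $r_i\leqslant D_{ij}-\delta-z_j\leqslant D_{ij}$. Hence $r\in K$. Each coordinate of $z-r$ is at most $2\delta$ in absolute value, and $z,r=O(1)$, so
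$$Q(z)+\frac Pt\geqslant Q(r)-O(P+t)+\frac Pt\geqslant \min_KQ-O(t).$$
The last step holds because $1/t$ exceeds the hidden factor when $t$ is small. ∎

It is NP-complete to decide whether a planar graph $G$ of maximum degree three has an independent set of a given size $\tau_0$ [3]. We may assume that $G$ has no isolated vertices and that $\tau_0$ lies between $1$ and the number of vertices. The next lemma encodes this problem in $K$. The device of drawing and subdividing the graph comes from the theory of unit disk graphs [2].

**Lemma 2.** *From $(G,\tau_0)$, one can compute in polynomial time sites in $\frac13\mathbb Z^2$ satisfying* (S)*, with $R$ polynomially bounded, and an integer $\tau\in[1,m]$, such that the following holds. If $G$ has an independent set of size $\tau_0$, then $\min_KQ=0$. Otherwise, $\min_KQ\geqslant17/81$.*

*Proof.* A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [14]. Draw $G$ in this way on a grid of mesh $8$, and translate it by an integer vector into a square $[R,2R]^2$.

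In each edge of $G$, cut one grid segment into seven consecutive pieces of lengths
$$1,\ \tfrac43,\ 1,\ \tfrac43,\ 1,\ \tfrac43,\ 1.$$
Cut every other segment of the drawing into eight pieces of length $1$. The sites are the endpoints of the pieces. Each is an endpoint of a piece of length $1$.

Let $G'$ be the graph on the sites whose edges are the pieces. Adjacent sites have squared distance $1$ or $16/9$. Nonadjacent sites have squared distance at least $2$, the closest case being two sites next to a right angle. In particular, (S) holds.

The graph $G'$ is obtained by inserting an even number $2k_e$ of vertices into each edge $e$ of $G$. Inserting two vertices into an edge raises the independence number by exactly one. Thus $G$ has an independent set of size $\tau_0$ if and only if $G'$ has one of size $\tau:=\tau_0+\sum_ek_e$.

If $G'$ has such a set, then its indicator vector lies in $K$ and makes (5) vanish, while $Q\geqslant0$ on $K$. Suppose that it has none, and let $z\in K$. The set $I:=\{i\in V:z_i>8/9\}$ is independent in $G'$, so $|I|\leqslant\tau-1$. Put $\sigma:=\sum_{i\in V\setminus I}z_i$. Then $\tau-\sum_{i\in V}z_i\geqslant1-\sigma$, and $z_i(1-z_i)\geqslant z_i/9$ outside $I$. Consequently,
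$$Q(z)\geqslant\max\{1-\sigma,0\}^2+\frac{2\sigma}9\geqslant\frac{17}{81}.\qquad∎$$

To obtain Theorem 1(ii), choose a small $t$ such that $1/t$ is a polynomially bounded integer, and set $\gamma:=\kappa+t^2/20$. By Lemmas 1 and 2, $\min f_M\leqslant\gamma$ if and only if $G$ has an independent set of size $\tau_0$. The matrix $81t^{-2}M$ has polynomially bounded integer entries, and $\gamma$ has polynomially bounded numerator and denominator. The problem is therefore strongly NP-hard.

The last lemma gives Theorem 1(i).

**Lemma 3.** *Let $m=2k$, $R=4k$ and $\tau=k-2/3$. Take as sites the pairs $(R+4l,R)$, $(R+4l+1,R)$ for $l=0,\dots,k-1$. For all sufficiently small $t>0$, the function $f_M$ has at least $2^{k+1}$ spurious strict local minima.*

*Proof.* Here $k$ is fixed and $t\to0$. Let $\bar z$ be the indicator vector of a set containing one site from each pair. There are $2^k$ such vectors. Consider the following $n$ functions $\zeta$ of $z$:

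- the *anchor coordinates* $\rho_{aa}$ for $a\in A$, and $\rho_{na}$ for $a\in B\cup C$;
- the *site coordinates* $-\rho_{jj}$ and $\rho_{ij}$, for each pair $\{i,j\}$ with $\bar z_i=1$ and $\bar z_j=0$.

At $t=0$, these equal $-2z_a$, $-z_n-z_a$, $2z_j$ and $1-z_i-z_j$. They form an affine coordinate system centered at $\bar z$. By the implicit function theorem, for $t$ near zero they form a smooth local coordinate system centered at a point $z_t$, and $z_t\to\bar z$.

We claim that $P=0$ at $z_t$. The vanishing of the anchor coordinates means that $x_a^2=(1+tg_a)^2$ on $A$ and $x_nx_a=1+tg_n$ on $B\cup C$. Since $x>0$, this forces $z_t$ to vanish on the anchors. The site coordinates vanish by definition. Every other entry of $\rho$ that involves a site is nonzero at $(t,z)=(0,\bar z)$, with the sign of the corresponding entry of $\Lambda$. The claim follows by continuity.

For every $z$, the table gives
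$$P\geqslant\frac29\sum_{\text{anchor}}|\zeta_l|+2\sum_{\text{site}}\max\{-\zeta_l,0\}.$$
By (5), for a pair $\{i,j\}$ as above,
$$\frac{\partial Q}{\partial z_i}(\bar z)=-\frac23,\qquad \frac{\partial Q}{\partial z_j}(\bar z)=\frac{10}3 .$$
Hence the partial derivatives of $Q$ at $z_t$ with respect to the site coordinates $-\rho_{jj}$ and $\rho_{ij}$ tend to $2$ and $2/3$ respectively. Those with respect to the anchor coordinates remain bounded. Thus, for each sufficiently small $t$,
$$Q(z)+\frac Pt\geqslant Q(z_t)+\frac12|\zeta|_1+o(|\zeta|_1)\qquad\text{as }z\to z_t .$$
By (4), $z_t$ corresponds to a strict local minimum of $f_M$.

Finally, $Q(z_t)\to Q(\bar z)=4/9$. Removing one site from the support of $\bar z$ gives a point of $K$ at which $Q=1/9$. By Lemma 1, the local minimum is spurious. We obtain $2^k$ distinct positive vectors $x$, and their negatives give $2^k$ more. ∎

## 3 Proof of Theorem 2

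We use the terminology of [13], as in [7]. By the chain rule [13, Theorem 10.6], $x$ is stationary for $f_M$ if and only if
$$\Omega x=0\quad\text{for some symmetric }\Omega\in\mathrm{sign}(xx^T-M). \tag{6}$$
It is second-order stationary if, in addition,
$$d^2f_M(x|0)(w):=\liminf_{t\searrow0,\ w'\to w}\frac{f_M(x+tw')-f_M(x)}{t^2/2}\geqslant0\qquad\text{for all }w.$$
Every local minimum is second-order stationary. The first lemma adapts the description of the saddle points in [5, 7].

**Lemma 4.** *If the symmetric matrix $M$ has positive entries and $x$ is second-order stationary, then $x>0$ or $x<0$ entrywise.*

*Proof.* Suppose not, and write $x=x^+-x^-$ in terms of its positive and negative parts. In (6), $\Omega_{ij}=-1$ whenever $x_ix_j\leqslant0$. If some $x_i=0$, then row $i$ gives $\langle\mathbf 1,x\rangle=0$. Hence either $x=0$ or $x$ has entries of both signs.

In the latter case, a row with $x_i>0$ gives
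$$|x^-|_1=-\sum_{x_j>0}\Omega_{ij}x_j\leqslant|x^+|_1,$$
and a row with $x_i<0$ gives the reverse inequality. Equality forces $\Omega_{ij}=-1$ whenever $x_ix_j>0$.

In both cases, $\langle\mathbf 1,x\rangle=0$ and $xx^T\leqslant M$ entrywise. Let $w:=x^-$ if $x\neq0$, and $w:=\mathbf 1$ otherwise. For $t>0$ near zero, the vector $y:=x+tw$ still satisfies $yy^T\leqslant M$. Therefore
$$2f_M(y)=|M|_1-\langle\mathbf 1,y\rangle^2=2f_M(x)-t^2|w|_1^2,$$
and so $d^2f_M(x|0)(w)<0$, a contradiction. ∎

By the Perron–Frobenius and spectral theorems, $M=uu^T+\sigma vv^T$ with $u>0$. Here $\sigma=-1$ in case (i), possibly with $v=0$, and $\sigma=1$ in case (ii). The next lemma says that the multiplier in (6) can be taken of rank at most one. It is a discrete relative of the checkerboard solution in capacity-constrained optimal transport [10].

**Lemma 5.** *If $x>0$ is stationary, then there are an index $p$ and $\xi\in[-1,1]^n$ such that $\langle\xi,x\rangle=0$ and, with $c:=Me_p/\sqrt{M_{pp}}$,*
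$$\Xi:=-\sigma\xi\xi^T\in\mathrm{sign}(cc^T-M)\cap\mathrm{sign}(xx^T-M).$$

*Proof.* Let $\beta_i:=v_i/u_i$. The function $b\mapsto\sum_ix_i|\beta_i-b|$ attains its minimum at some $\beta_p$. By optimality, there is $\xi\in\mathrm{sign}(\beta-\beta_p\mathbf 1)$ with $\langle\xi,x\rangle=0$. A direct expansion gives
$$M_{ij}-c_ic_j=\sigma\,\frac{u_p^2u_iu_j}{M_{pp}}\,(\beta_i-\beta_p)(\beta_j-\beta_p),$$
so $\Xi\in\mathrm{sign}(cc^T-M)$.

For $y>0$, let $E_{ij}(y):=\log y_i+\log y_j-\log M_{ij}$, which has the sign of $y_iy_j-M_{ij}$. Since $\Omega x=\Xi x=0$, neither $\sum x_ix_j\Omega_{ij}E_{ij}(y)$ nor $\sum x_ix_j\Xi_{ij}E_{ij}(y)$ depends on $y$. Thus
$$
\begin{aligned}
\sum_{i,j}x_ix_j|E_{ij}(x)|&=\sum_{i,j}x_ix_j\Omega_{ij}E_{ij}(c)\leqslant\sum_{i,j}x_ix_j|E_{ij}(c)|\\
&=\sum_{i,j}x_ix_j\Xi_{ij}E_{ij}(c)=\sum_{i,j}x_ix_j\Xi_{ij}E_{ij}(x).
\end{aligned}
$$
As $|\Xi_{ij}|\leqslant1$, this forces $\Xi_{ij}E_{ij}(x)=|E_{ij}(x)|$ for all $i,j$. ∎

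Now let $x$ be second-order stationary. By Lemma 4 and symmetry, we may assume that $x>0$. If $\sigma=-1$, then for all $y\in\mathbb R^n$,
$$2f_M(y)\geqslant\xi^T(yy^T-M)\xi\geqslant-\xi^TM\xi=2f_M(x).$$
This proves (i).

Let $\sigma=1$ and suppose that $x\neq c$. Put $d_i:=\log(c_i/x_i)$ and $w_i:=x_id_i$. Since $E_{ip}(c)=0$, we have $E_{ip}(x)=-(d_i+d_p)$. Lemma 5 then gives $\xi_i\xi_p(d_i+d_p)=|d_i+d_p|$. Multiplying by $x_i$ and summing yields
$$\xi_p\langle\xi,w\rangle=\sum_ix_i|d_i+d_p|>0,$$
where the inequality holds because $d\neq0$.

Consider the curve $y_i(t):=x_ie^{td_i}$ for $t\in[0,1]$. We have $E(y(t))=(1-t)E(x)+tE(c)$, so $\Xi\in\mathrm{sign}(y(t)y(t)^T-M)$. Hence
$$2f_M(y(t))=\xi^TM\xi-\langle\xi,y(t)\rangle^2=2f_M(x)-t^2\langle\xi,w\rangle^2+o(t^2).$$
It follows that $d^2f_M(x|0)(w)<0$, a contradiction. Thus $x=c$.

It remains to attain the bound $2n$. Let $\phi>0$ satisfy $\Theta:=(n-1)\phi<\pi/2$. Define
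$$M_{ij}:=\omega_i\omega_j\cos((i-j)\phi),\qquad \omega_1=\omega_n:=\frac12+\frac12\cot\frac\phi2\cot\frac\Theta2>1,$$
with $\omega_i:=1$ for $1<i<n$. This matrix has positive entries and is positive semidefinite of rank two.

Fix $p$. The vector $c=Me_p/\sqrt{M_{pp}}$ has entries $\omega_j\cos((j-p)\phi)$, and distinct $p$ give distinct vectors. Moreover, $M-cc^T$ is the outer product of the vector $(\omega_j\sin((j-p)\phi))_j$ with itself. Let $\xi_j:=\mathrm{sign}(j-p)$ for $j\neq p$, and choose $\xi_p$ so that $\langle\xi,c\rangle=0$. For $1\leqslant l\leqslant n-1$,
$$\sum_{j=1}^{l-1}\cos j\phi+\omega_1\cos l\phi=\frac{\cos(l\phi-\Theta/2)}{2\tan(\phi/2)\sin(\Theta/2)}-\frac12 .$$
The right side is invariant under $l\mapsto n-1-l$, and equals $\omega_1-1$ at $l=n-1$. Thus $\xi_p=0$ if $1<p<n$, and $|\xi_p|=1-1/\omega_1<1$ otherwise. Since $2f_M(c)=\xi^TM\xi$, for all $y$ we have
$$2f_M(y)\geqslant2f_M(c)-\langle\xi,y-c\rangle^2+(1-|\xi_p|)\,|y_py-c_pc|_1. \tag{7}$$
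The map $y\mapsto y_py$ is a local diffeomorphism at $c$, so the last term grows linearly in $\|y-c\|$. Hence $\pm c$ are strict local minima, which completes the proof.

Spurious minima do occur in case (ii). For $M=\begin{pmatrix}2&1\\1&3\end{pmatrix}$, inequality (7) holds with $p=1$ and $\xi=(-1/2,1)$. The first normalized column is then a strict local minimum with value $5/4$, whereas the second has value $5/6$.

## 4 Proof of Theorem 3

*Part (i).* Let $b_1,\dots,b_m$ be positive integers with sum $T$, where $m\geqslant2$. It is NP-complete to decide whether $\sum_i\pm b_i=0$ for some choice of signs [9]. We use the matrices $D$ and $\Lambda$ of Section 2 with $\lambda=1$, $L:=10mT$, and new sites.

Let $\eta:=1/(100mT)$ and $s_{i2}:=(6m+2i)T\in[0.6L,0.8L]$. On $[0,L/2]$, the function $s\mapsto2Ls-s^2-s_{i2}^2$ increases from a negative value to at least $0.11L^2>T+1$. Bisection therefore gives, in polynomial time, a rational $s_{i1}\in[0,L/2]$ such that
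$$\theta_i:=2Ls_{i1}-\|s_i\|^2\in[b_i+\eta,\ b_i+2\eta].$$
For distinct sites $i,j$, the table now gives $D_{ij}\geqslant4T^2$ and
$$D_{ia}\geqslant0.36L^2\ \ (a\in A),\qquad D_{ia}=-\theta_i\ \ (a\in B),\qquad D_{ia}\leqslant-0.2L^2\ \ (a\in C). \tag{8}$$

We keep the conventions on $O(\cdot)$ and small $t$, now with $N:=n+T$. A small rational $t$ can be written with polynomially many bits. The matrix
$$M:=(\mathbf 1+tq)(\mathbf 1+tq)^T-2tSS^T$$
has rank three and entries in $[1-\epsilon,1+\epsilon]$. For $x=\mathbf 1+tz$ and $y=\mathbf 1+tz'$, we have $M_{ij}-x_iy_j=t\rho_{ij}$, where
$$\rho_{ij}:=D_{ij}-z_i-z_j'+t(q_iq_j-z_iz_j').$$
Using $\Lambda\mathbf 1=0$ as in (4),
$$F_M(x,y)=\kappa'+t^2\left(-z^T\Lambda z'+\frac Pt\right),\qquad\kappa':=t\langle\Lambda,D\rangle+t^2q^T\Lambda q. \tag{9}$$

Suppose that $z_i=\pm b_i$ satisfy $\sum_{i\in V}z_i=0$. Set $z=z'=0$ on the anchors. On the sites, set
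$$z_i':=\frac{tq_i^2-z_i}{1+tz_i}=-z_i+O(t),$$
so that $\rho_{ii}=0$. By (8) and the bounds $D_{ij}\geqslant4T^2$ and $\theta_i\geqslant b_i+\eta$, every other entry of $\rho$ involving a site has the sign prescribed by $\Lambda$. On pairs of anchors, $\rho=D$. Hence $P=0$, and
$$-z^T\Lambda z'=\Big(\sum_{i\in V}z_i\Big)^2-\sum_{i\in V}z_i^2+O(t)=-\|b\|^2+O(t).$$

Suppose instead that no such signs exist. Let $(x,y)$ satisfy $F_M(x,y)\leqslant F_M(\mathbf 1,\mathbf 1)=O(t)$. Then $x_iy_j=1+O(t)$ for all $i,j$. After rescaling the factors so that $x_n=1$, we have $z_n=0$ and $z,z'=O(1)$. We apply (1) three times:

- The entries $(n,a)$ and then $(a,n)$ give $z_a',z_a=O(P+t)$ for all anchors $a$.
- The entries $(i,i)$, where $\Lambda_{ii}=0$, give $z_i'=-z_i+O(P+t)$ for all sites $i$.
- The entries $(i,a)$ and $(a,i)$ with $a\in B$ give $z_i,z_i'\geqslant-\theta_i-O(P+t)$.

Thus $(z,z')$ lies within $O(P+t)$ of a pair $(r,-r)$, where $r$ vanishes on the anchors and $|r_i|\leqslant\theta_i$ on the sites. As in Lemma 1,
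$$-z^T\Lambda z'+\frac Pt\geqslant\sum_{i\neq j}r_ir_j-O(t).$$
The sum is affine in each variable, so its minimum over the box is attained at a vertex $r_i=\pm\theta_i$. There,
$$\sum_{i\neq j}r_ir_j=\Big(\sum_ir_i\Big)^2-\sum_i\theta_i^2\geqslant(1-2m\eta)^2-\|b\|^2-4\eta T-4m\eta^2\geqslant0.9-\|b\|^2 .$$
By (9), the threshold $\gamma:=\kappa'+t^2(1/2-\|b\|^2)$ separates the two cases.

*Part (ii).* Write $M=UW^T$, where $U$ and $W$ have two linearly independent columns. For $\theta,\phi\in\mathbb R^2$ with $\langle\theta,\phi\rangle>0$, the matrix
$$X(\theta,\phi):=U\left(I-\frac{\theta\phi^T}{\langle\theta,\phi\rangle}\right)W^T$$
has rank one, and
$$|X(\theta,\phi)-M|_1=\frac{|U\theta|_1\,|W\phi|_1}{\langle\theta,\phi\rangle}.$$

Fix any $(x,y)$. The interval $\langle\mathrm{sign}(U\theta),x\rangle$ is odd in $\theta$. The unit vectors $\theta$ for which it is contained in $(0,\infty)$, and those for which it is contained in $(-\infty,0)$, form two disjoint antipodal open sets. These cannot cover the circle. Hence there are $\theta\neq0$ and $\xi\in\mathrm{sign}(U\theta)$ with $\langle\xi,x\rangle=0$. With $\phi:=U^T\xi$, we have $\langle\theta,\phi\rangle=|U\theta|_1>0$, and
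$$F_M(x,y)\geqslant|(xy^T-M)^T\xi|_1=|W\phi|_1=|X(\theta,\phi)-M|_1 .$$

It therefore suffices to maximize $\langle\theta,\phi\rangle$ over the two polygons $|U\theta|_1\leqslant1$ and $|W\phi|_1\leqslant1$. The maximum is attained at a pair of vertices. Each vertex is orthogonal to a nonzero row of $U$ or $W$ respectively, so all pairs can be enumerated in polynomial time from a rational factorization.

If $M$ is positive semidefinite, take $W=U$. By the Cauchy–Schwarz inequality, the maximum is attained when $\theta=\phi$ is a vertex of largest Euclidean norm. If this vertex is orthogonal to the nonzero row $p$ of $U$, then $X(\theta,\theta)=Me_pe_p^TM/M_{pp}$. Since $2f_M(x)=F_M(x,x)$, the vector $Me_p/\sqrt{M_{pp}}$ is a global minimum of $f_M$. ∎
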